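\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\Fn}{\mathscr{F}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A First-Moment Proof of the Convergence Rate for Warped Density Estimates}
\vspace{.5cm}

\begin{quotation}
\noindent{\it Abstract:}
Dasgupta, Pati and Srivastava estimate a probability density function ({\it pdf}) by warping an
initial estimate so as to maximize the likelihood. Their main theorem gives the Hellinger rate
$n^{-\beta/(2\beta+1)}\sqrt{\log n}$ with an exponential tail bound, and its proof rests on the
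chaining inequality of Wong and Shen. We prove the theorem, with explicit constants, by one
application of Markov's inequality to a finite sum. Each candidate is compared directly with one good
member of the sieve. The approximation error then appears as a tangent vector to the Hilbert sphere
and is controlled by the Cauchy--Schwarz inequality. We also derive the approximation bound used in the
theorem from H\"older smoothness, and give examples showing which side conditions this derivation needs.

\vspace{9pt}
\noindent{\it Key words and phrases:}
density estimation; Hellinger distance; Hilbert sphere; sieve estimation; warped density
\end{quotation}

\section{Introduction}

Finding the convergence rate of a maximum likelihood estimator (MLE) over a growing family of models,
or sieve, is a basic problem in nonparametric statistics. We consider the sieve of \citet{dps},
henceforth DPS, and use the numbering of their arXiv version. It consists of the densities
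$(f_p\circ\gamma)\dot\gamma$ on $[0,1]$, where $f_p$ is an initial estimate and the warping function
$\gamma$ has $k_n\asymp n^{1/(2\beta+1)}$ parameters. Theorem 1 of DPS states that the sieve MLE
$\hat p$ of a $\beta$-smooth density $p_0$ satisfies
\begin{equation}\label{eq:dps}
P\big(\|\hat p^{1/2}-p_0^{1/2}\|_2\ge\epsilon_n^*\big)
\le 5e^{-C_2n(\epsilon_n^*)^2}+e^{-C_1n(\epsilon_n^*)^2/4},
\qquad \epsilon_n^*=Mn^{-\beta/(2\beta+1)}\sqrt{\log n},
\end{equation}
for some positive constants $M,C_1,C_2$. (Their parameter $\alpha$ equals $1$.) This article gives a
short, self-contained proof.

\subsection{Existing Approaches to Rate Bounds}

DPS estimate the entropy of the sieve through the exponential map of the sphere, solve an
entropy-integral inequality, and invoke Theorems 1 and 4 of \citet{ws}. Most of the work lies in the
first of those theorems, which is proved by truncating log-likelihood ratios and chaining.
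\citet{dpjs} take the same route for shape-constrained warping. Recent general results on sieve MLEs,
such as Theorem 8 of \citet{kaji} and Theorem A.2 of \citet{ts}, also rely on bracketing integrals.

It is well known that a net at a single scale can replace chaining when a logarithmic factor is
allowed. One applies Markov's inequality to the square root of the likelihood ratio at each net point;
see \citet{bc} for countable models, \citet{zhang} for nets with an additive envelope, and
\citet{jiang} for a recent instance. The closest result that we know is Proposition B.1 of
\citet{fbm}. It bounds the Hellinger error of an MLE by a log-loss covering number and a $\chi^2$
approximation error, and would yield \eqref{eq:dps} once a suitable cover is constructed. Its proof,
like that of DPS, measures likelihoods relative to $p_0$. Since $p_0$ need not lie in the sieve, two
deviation bounds are required: one to show that distant candidates do much worse than $p_0$, and
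another to show that some candidate does not.

\subsection{A Direct Approach}

We use the net and envelope just described, but never form the likelihood of $p_0$. The MLE does at
least as well as any fixed member $g$ of the sieve, so it is enough to know that $\sqrt{f/g}$ has mean
below one whenever $f$ is far from $p_0$. A one-line identity shows this when $g$ is a good
approximation. Moments of likelihood ratios relative to a member of the model are familiar from the
study of misspecification \citep{kv}. Related changes of measure by Cauchy--Schwarz, for bounded or
capped functions of the ratio, appear in \citet{bbs} and in Section 3.1 of \citet{jzlc}. We claim no
novelty for these devices individually. Combining them has the following benefits.

\begin{enumerate}
\item {\bf One Probabilistic Step}: A single first moment handles estimation and approximation
error together. There is no chaining, truncation, entropy integral or second deviation bound.
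\item {\bf No Exponential Map}: The net is built in linear coordinates. The basis need not be
bounded, and the candidate densities may vanish.
\item {\bf Explicit Constants}: The right side of \eqref{eq:dps} becomes
$e^{-n(\epsilon_n^*)^2/4}$, and for large $n$ the constant $M$ depends on neither $p_0$ nor $f_p$.
\end{enumerate}

Section 2 describes the sieve and proves two elementary inequalities. Section 3 states the rate
bounds. The Supplementary Materials contain their proofs (Section 4) and examples concerning the
hypotheses (Section 5).

\section{Framework}

Let $X,X_1,\dots,X_n$ be independent with a continuous, strictly positive {\it pdf} $p_0$ on $[0,1]$.
As in the analysis of DPS, the initial estimate $f_p$ is a fixed, strictly positive, Lipschitz
{\it pdf}. Let $L\ge1$ bound both its supremum and its Lipschitz constant, and let $F_p$ and $P_0$ be
the distribution functions of $f_p$ and $p_0$. We write $\|\cdot\|$ and $\inner{\cdot}{\cdot}$ for the
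norm and inner product of $\ltwo[0,1]$.

\subsection{Linear Representation of Warped Densities}

For a unit vector $q\in\ltwo$, put
\[
\gamma_q(t)=\int_0^tq(s)^2\,ds,\qquad f_q=(f_p\circ\gamma_q)\,q^2 .
\]
Then $f_q$ is a {\it pdf}, with distribution function $F_p\circ\gamma_q$. In particular
$p_0=f_{q_0}$, where $q_0=\sqrt{\dot\gamma_0}$ and $\gamma_0=F_p^{-1}\circ P_0$.

Let $b_0=\one,b_1,b_2,\dots$ be orthonormal real-valued functions. Let $W_n$ be the span of
$b_0,\dots,b_{k_n}$, which has dimension $d=k_n+1$. We allow any sieve of the form
\[
\Fn=\{f_q:q\in Q_n\},\qquad Q_n\subset\{q\in W_n:\|q\|=1\}.
\]
DPS take $q=\cos(\|v\|)\one+\sin(\|v\|)v/\|v\|$ with $v\in W_n$, $v\perp\one$ and $\|v\|<\theta=\pi/4$.
Their $Q_n$ is therefore the spherical cap
\begin{equation}\label{eq:cap}
\{q\in W_n:\ \|q\|=1,\ \inner{q}{\one}>\cos\theta\}.
\end{equation}
Elements of this cap can change sign, so one may prefer to keep only the strictly positive ones. Our
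results cover both choices. Set $K=\sum_{j=0}^{k_n}b_j^2$, so that $\int K=d$.

\begin{prop}\label{prop:lip}
For unit vectors $q,r\in\ltwo$ we have, pointwise,
\begin{equation}\label{eq:lip}
|f_q-f_r|\le L|q^2-r^2|+2L\|q-r\|\,r^2 .
\end{equation}
If also $q,r\in W_n$, then $|f_q-f_r|\le4L\|q-r\|\,K$.
\end{prop}

\noindent{\bf Proof}:
We have $f_q-f_r=f_p(\gamma_q)(q^2-r^2)+(f_p(\gamma_q)-f_p(\gamma_r))r^2$ and
$|\gamma_q-\gamma_r|\le\int|q-r||q+r|\le2\|q-r\|$, which give \eqref{eq:lip}. By Cauchy--Schwarz,
every $w\in W_n$ satisfies $|w|\le\|w\|\sqrt K$. Apply this to $q-r$, $q+r$ and $r$. $\Box$

\subsection{Direct Comparison of Two Densities}

For {\it pdf}s $f$ and $g$, define
\[
h(f,g)=\|\sqrt f-\sqrt g\|\le\sqrt2,\qquad \chi(g)^2=\int\frac{(p_0-g)^2}{g}=\int\frac{p_0^2}{g}-1 .
\]
If $\chi(g)$ is finite, then $g>0$ almost everywhere.

\begin{prop}\label{prop:mean}
If $h(f,p_0)\ge\epsilon\ge2\chi(g)$, then
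$\E\sqrt{f(X)/g(X)}\le1-\epsilon^2/2+2\chi(g)\epsilon$.
\end{prop}

\noindent{\bf Proof}:
Write $\chi=\chi(g)$ and $s=h(f,g)$. The function $w=(p_0-g)/\sqrt g$ has norm $\chi$. It is tangent to
the unit sphere at $\sqrt g$, because $\inner{w}{\sqrt g}=\int(p_0-g)=0$. Hence
\[
\E\sqrt{f(X)/g(X)}=\inner{\sqrt g+w}{\sqrt f}
=1-\frac{s^2}{2}+\inner{w}{\sqrt f-\sqrt g}\le1-\frac{s^2}{2}+\chi s .
\]
Since $|\sqrt{p_0}-\sqrt g|\le|w|$, the triangle inequality gives $s\ge\epsilon-\chi\ge\chi$. The right
side above decreases for $s\ge\chi$, and at $s=\epsilon-\chi$ it equals
$1-\epsilon^2/2+2\chi\epsilon-3\chi^2/2$. $\Box$

\section{Asymptotic Analysis and Rate Bounds}

An estimator $\hat p\in\Fn$ is an $\eta_n$ sieve MLE if
$\prod_i\hat p(X_i)\ge e^{-n\eta_n}\prod_if(X_i)$ for every $f\in\Fn$. DPS treat $\eta_n=0$. If an event
is not measurable, $P$ denotes outer probability. Our first lemma says that candidates far from $p_0$
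are unlikely to compete with a density close to $p_0$.

\begin{lem}\label{lem:ratio}
Suppose that $n^2\ge16Ld^{3/2}$ and $n\epsilon^2\ge40\,d\log n$, where $\epsilon>0$. For any {\it pdf}
$g$ with $\chi(g)\le\epsilon/32$,
\[
P\bigg(\sup_{f\in\Fn,\ h(f,p_0)\ge\epsilon}\ \prod_{i=1}^n\frac{f(X_i)}{g(X_i)}
\ge e^{-n\epsilon^2/8}\bigg)\le e^{-n\epsilon^2/4}.
\]
\end{lem}

\noindent For $g=p_0$, this gives the inequality of Corollary 1 of DPS in the stated range of
$\epsilon$, with $C_1=1/8$ and $C_2=1/4$.

Now fix $\beta,l_1>0$, and let $k_n$ be $l_1n^{1/(2\beta+1)}$ rounded to an integer. Smoothness enters
the theorem of DPS only through the following bound, which they list before the theorem: for some
$l_2>0$ and all large $n$,
\begin{equation}\label{eq:approx}
\inf_{f\in\Fn}\|f-p_0\|_\infty\le l_2\,n^{-\beta/(2\beta+1)} .
\end{equation}
They attribute it to $p_0\in C^\beta$. Here $C^\beta$ is the class of functions with
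$m=\lceil\beta\rceil-1$ derivatives, the $m$th being H\"older continuous of order $\beta-m$. Smoothness
of $p_0$ alone implies neither \eqref{eq:approx} nor \eqref{eq:dps}, as Section 5 shows, so
\eqref{eq:approx} has to be counted among the hypotheses of their theorem. The next lemma derives it
from smoothness.

\begin{lem}\label{lem:approx}
Let $p_0\in C^\beta$, and let $Q_n$ contain the strictly positive elements of the cap \eqref{eq:cap} for
a fixed $\theta\in(0,\pi/2]$. Then \eqref{eq:approx} holds provided that
\begin{enumerate}
\item[(a)] $\inner{q_0}{\one}>\cos\theta$;
\item[(b)] $f_p\in C^\beta$;
\item[(c)] the basis is the Legendre basis, or it is the Fourier basis and the $1$-periodic extensions of
$p_0$ and $f_p$ belong to $C^\beta$.
\end{enumerate}
\end{lem}

\noindent Condition (a) is automatic for $\theta=\pi/2$, and (b) is automatic for $\beta\le1$. We can now
state the main result.

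\begin{theorem}\label{thm:main}
Assume \eqref{eq:approx}, as holds in particular under the conditions of Lemma \ref{lem:approx}. There is
an $n_0$ with the following property. For all $n\ge n_0$ and $M\ge7\sqrt{l_1}$, with
$\epsilon_n^*=Mn^{-\beta/(2\beta+1)}\sqrt{\log n}$, every $\eta_n$ sieve MLE with
$\eta_n\le(\epsilon_n^*)^2/8$ satisfies
\begin{equation}\label{eq:main}
P\big(\|\hat p^{1/2}-p_0^{1/2}\|\ge\epsilon_n^*\big)\le\exp\big(-n(\epsilon_n^*)^2/4\big).
\end{equation}
\end{theorem}

\noindent This gives \eqref{eq:dps} with the constants $C_1=1/8$, $C_2=1/4$ found above, and indeed
whenever $C_1\le1$ or $C_2\le1/4$. To cover every $n\ge2$, enlarge $M$ until $\epsilon_n^*>\sqrt2$ for
$2\le n<n_0$. The further hypothesis of DPS that $\delta_n(1)=\inf_{g\in\Fn}\chi(g)^2$ be less than $1$
need not be imposed. All three results are proved in Section 4.

\bigskip
\centerline{\large\bf SUPPLEMENTARY MATERIALS}

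\section{Theoretical Results}

\subsection{Proof of Lemma \ref{lem:ratio}}

Let $B=\{q\in Q_n:h(f_q,p_0)\ge\epsilon\}$. We may assume that $B$ is nonempty, so that
$\epsilon\le\sqrt2$ and $\chi(g)\le1$. In the coordinates given by $b_0,\dots,b_{k_n}$, the set $B$ lies
in $[-1,1]^d$. Cut this cube into $n^{4d}$ cubes of side $2n^{-4}$. From each one that meets $B$ choose
a point of $B$, and call the set of chosen points $R$. By Proposition \ref{prop:lip}, for each $q\in B$
there is an $r\in R$ with
\[
f_q\le f_r+u,\qquad\text{where}\quad u=8L\sqrt d\,n^{-4}K,\quad
\int u=\frac{8Ld^{3/2}}{n^4}\le\frac1{2n^2}.
\]
On the event in the lemma we therefore have
\[
Z:=\sum_{r\in R}\ \prod_{i=1}^n\frac{\sqrt{f_r(X_i)}+\sqrt{u(X_i)}}{\sqrt{g(X_i)}}
\ \ge\ e^{-n\epsilon^2/16}.
\]
Since $R\subset B$, Proposition \ref{prop:mean} gives $\E\sqrt{f_r(X)/g(X)}\le1-7\epsilon^2/16$ for
$r\in R$. By Cauchy--Schwarz,
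\[
\E\sqrt{u(X)/g(X)}\le\Big(\int p_0^2/g\Big)^{1/2}\Big(\int u\Big)^{1/2}
\le\Big(\frac{1+\chi(g)^2}{2n^2}\Big)^{1/2}\le\frac1n .
\]
By Markov's inequality and independence, the probability of the event is at most
\[
e^{n\epsilon^2/16}\,\E Z
\le e^{n\epsilon^2/16}\,n^{4d}\Big(1-\frac{7\epsilon^2}{16}+\frac1n\Big)^n
\le\exp\Big(4d\log n+1-\frac{3n\epsilon^2}{8}\Big).
\]
The hypotheses force $n\ge4$, so $4d\log n+1\le5d\log n\le n\epsilon^2/8$. $\Box$

\subsection{Proof of Lemma \ref{lem:approx}}

We use Jackson's theorem \citep[Chapter 7]{dl}: if $\phi\in C^\beta[0,1]$, its uniform distance from the
polynomials of degree at most $k$ is $O(k^{-\beta})$. The same holds for trigonometric polynomials if
$\phi$ is a $1$-periodic $C^\beta$ function.

By the inverse function theorem, $\gamma_0=F_p^{-1}\circ P_0$ has $\lceil\beta\rceil$ continuous
derivatives. Hence $q_0=(p_0/(f_p\circ\gamma_0))^{1/2}$ is strictly positive and belongs to $C^\beta$. In
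the Fourier case the same argument applies on the real line, where $\gamma_0(t+1)=\gamma_0(t)+1$, so
$q_0$ is also periodic.

Jackson's theorem now gives $w_n\in W_n$ with $\|w_n-q_0\|_\infty=O(k_n^{-\beta})$. As $\|q_0\|=1$, we
have $\|w_n\|=1+O(k_n^{-\beta})$, so the unit vector $q_n=w_n/\|w_n\|$ also satisfies
$\|q_n-q_0\|_\infty=O(k_n^{-\beta})$. For large $n$ it is strictly positive and, by (a), lies in the cap.
Thus $q_n\in Q_n$, and \eqref{eq:lip} with $r=q_0$ gives $\|f_{q_n}-p_0\|_\infty=O(k_n^{-\beta})$. $\Box$

\medskip
\noindent{\bf Remark 1}: The last paragraph applies to any basis that approximates $q_0$ uniformly at
the rate $k_n^{-\beta}$.

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:approx}, there are nonrandom $g_n\in\Fn$ with
$\|g_n-p_0\|_\infty=O(n^{-\beta/(2\beta+1)})$. Since $\min p_0>0$, we get
$\chi(g_n)=O(n^{-\beta/(2\beta+1)})=o(\epsilon_n^*)$. Also $d\sim l_1n^{1/(2\beta+1)}=o(n)$ and
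$n(\epsilon_n^*)^2\ge49\,l_1n^{1/(2\beta+1)}\log n$. So Lemma \ref{lem:ratio} applies with $g=g_n$ and
$\epsilon=\epsilon_n^*$ for all $n\ge n_0$, where $n_0$ does not depend on $M\ge7\sqrt{l_1}$. By the
definition of $\hat p$,
\[
\prod_{i=1}^n\frac{\hat p(X_i)}{g_n(X_i)}\ge e^{-n\eta_n}\ge e^{-n(\epsilon_n^*)^2/8}.
\]
Hence $h(\hat p,p_0)\ge\epsilon_n^*$ implies the event in Lemma \ref{lem:ratio}, and \eqref{eq:main}
follows. $\Box$

\section{Examples Concerning the Approximation Bound}

This section is not used in the proofs. It shows that the restrictions in Lemma \ref{lem:approx} on the
angle, on periodicity and on $f_p$ come from the estimator itself. We use the cap of DPS, with
$\theta=\pi/4$. In each example $p_0$ is positive and infinitely differentiable, $f_p$ is positive and
Lipschitz, and $\delta_n(1)<1$ for large $n$. Nevertheless, for each fixed $M$ and all large $n$,
{\it every} member of $\Fn$ is farther than $\epsilon_n^*$ from $p_0$.

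\subsection{Example 1: The Angle}

Take the Legendre basis, $f_p=\one$ and $p_0(t)=16e^{-16t}/(1-e^{-16})$, for which $\int\sqrt{p_0}<1/2$.
Every $q$ in the cap has
\[
h(f_q,p_0)\ge\int|q|-\int\sqrt{p_0}>\frac1{\sqrt2}-\frac12 .
\]
To see that $\delta_n(1)<1$ eventually, note that $g=(\one+p_0)/2$ has $\chi(g)<1$ and
$\int\sqrt g>1/\sqrt2$. By Lemma \ref{lem:approx} applied to $g$, it is a uniform limit of members of
$\Fn$.

\subsection{Example 2: Periodicity and the Initial Estimate}

Take the Fourier basis. The function $\psi=1/(f_p\circ F_p^{-1})$ is bounded and Lipschitz, and
$q(t)^2=f_q(t)\,\psi(\int_0^tf_q)$ for every unit vector $q$. Hence
$\|q^2-q_0^2\|_1\le C\|f_q-p_0\|_1\le2C\,h(f_q,p_0)$, with $C$ depending only on $f_p$. For $q\in W_n$,
the function $q^2$ is a trigonometric polynomial of degree at most $k_n+1$. Letting $j$ be the odd member
of $\{k_n+2,k_n+3\}$, we obtain
\[
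\inf_{f\in\Fn}h(f,p_0)\ge\frac{a_j}{2C},\qquad
a_j=\Big|\int_0^1\dot\gamma_0(t)e^{-2\pi ijt}\,dt\Big|,
\]
whereas $\epsilon_n^*\asymp j^{-\beta}\sqrt{\log j}$.

If $f_p=\one$ and $p_0(t)=\frac12+t$, which is not periodic, then $a_j=1/(2\pi j)$ and the rate fails for
every $\beta>1$. If $p_0=\one$ and $f_p$ is the derivative of $\gamma_0^{-1}$, where
$\dot\gamma_0(t)=\frac34+|t-\frac12|$, then $f_p$ is periodic and Lipschitz but has corners. Now
$a_j=1/(\pi j)^2$, and the rate fails for every $\beta>2$. In both cases (a) holds, and
$\delta_n(1)\le\chi(f_p)^2<1$.

\end{document}
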